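# Risk Allocation Beyond Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer divides a set of trades among channels, each of which charges margin on the portfolio it receives. For two channels with submodular margins, Ghamami and Glasserman (2019) characterize the minimum total margin through a dual problem of per-trade attributions. We show that for standard deviation margins this characterization holds up to a constant factor, for any number of channels and without submodularity. Suppose that negative covariances reduce the variance of any portfolio by at most a fraction $h<1$. Then the trades can be assigned to channels with the lowest attributions at a cost of at most $1+\arcsin\sqrt h/\sqrt{h(1-h)}$ times the dual value. The factor is $2$ for nonnegative correlations and at most $1+\pi/2$ for monotone standard deviations. For each $h$, no smaller factor is valid for all numbers of channels. When the standard deviation margins are submodular, the factor is also the threshold of polynomial-time approximation, unless P = NP.

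**Keywords:** central clearing • margin attribution • correlation • duality gap

## 1. Introduction

This paper asks how well per-trade cost attributions solve a risk allocation problem that has many portfolios and costs that need not be submodular.

The question comes from the over-the-counter derivatives market. A dealer can often send a trade to one of several central counterparties or keep it bilateral. Each channel collects margin according to its own measure of portfolio risk. Let $S=\{1,\dots,N\}$ be the set of trades, and let $F_k(A)$ be the margin that channel $k$ charges on $A\subseteq S$. The dealer's minimum cost is

$$C=\min_{A_1,\dots,A_m}\ \sum_{k=1}^m F_k(A_k),\tag{1}$$

where the minimum is over *allocations*, meaning partitions of $S$ into $m$ possibly empty sets.

Ghamami and Glasserman (2019, proposition 3.1) solve (1) for two submodular margins, using the intersection theorem of Edmonds (1970). A dual problem attributes a cost to each trade in each channel. Its value equals $C$, and an optimal allocation sends every trade to a channel where its attribution is lowest.

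Both hypotheses are restrictive. Those authors show that standard deviation can fail to be submodular even in a one-factor model with positive loadings. Their extension to $m>2$ requires all but two of the margins to be additive.

We remove both hypotheses for standard deviation margins and determine the exact worst-case loss from doing so. The loss depends on the largest fraction $h$ of a portfolio's variance that negative covariances cancel. Every positive definite covariance matrix has $h<1$. Our main result is that some lowest-attribution allocation costs at most

$$\Gamma(h)=1+\frac{\arcsin\sqrt h}{\sqrt{h(1-h)}},\qquad \Gamma(0)=2,\tag{2}$$

times the dual value. The bound does not depend on $N$ or $m$, and each channel may have its own covariance matrix. The constant is best possible for every $h$ when $m$ is unrestricted.

The factor $\Gamma(h)+\varepsilon$ can be reached in polynomial time if the standard deviation margins are submodular or come from factor models with a fixed number of factors. Beating $\Gamma(h)$ is NP-hard in the submodular case. For general covariance matrices, our algorithm loses a further constant. We also allow two increasing submodular channels of any form alongside the standard deviation channels. The resulting bound reduces to the exact duality of Ghamami and Glasserman when the extra channels go unused.

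With submodular costs, (1) is known as minimum submodular cost allocation, and the general guarantees grow with the size of the problem. For increasing costs they are $1+\ln N$ (Svitkina and Tardos 2010, Chekuri and Ene 2011) and $m/2$ (Mizutani 2025). Without monotonicity, no finite factor is achievable in polynomial time unless P = NP (Ene and Vondrák 2014).

The closest constant-factor result we know is due to Cardinal and Dumeunier (2008). In our terms, their channels accept different sets of trades but all charge the same concave function $f$ of portfolio size. They show that a greedy rule achieves the factor $\max_n\sum_{j\le n}f(j)/(jf(n))$, which gives $2$ for independent trades of equal variance. Our integral (5) is the continuous form of this expression. Their argument needs a measure of size common to all channels, and general covariance matrices provide none. We instead round a linear program using the exponential clocks of Buchbinder et al. (2013); see also Kleinberg and Tardos (2002). Our lower bounds adapt the way Cardinal et al. (2008) and Cardinal and Dumeunier (2008) use the set systems of Feige et al. (2004).

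Section 2 introduces the property that replaces submodularity. Section 3 gives the duality bound, its sharpness, and the algorithms. Section 4 adds general submodular channels, and Section 5 treats multiple dealers. Most proofs are in the appendices.

## 2. Risk Measures Under Thinning

All margin functions in this paper are nonnegative and satisfy $F(\emptyset)=0$. We call $F$ *subadditive* if $F(A\cup B)\le F(A)+F(B)$ for disjoint $A$ and $B$. We call it *submodular* if $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$ for all $A$ and $B$. Write $1_A$ for the indicator vector of $A$, $\mathbf 1=1_S$, and $x(A)=\sum_{i\in A}x_i$.

### 2.1. Standard Deviation: The Offset Ratio

For a covariance matrix $\Sigma$, let $\sigma(y)=\sqrt{y^\top\Sigma y}$ and $\sigma(A)=\sigma(1_A)$. With $a^\pm=\max(\pm a,0)$, set

$$V^+(A)=\sum_{i,j\in A}\Sigma_{ij}^+,\qquad V^-(A)=\sum_{i,j\in A}\Sigma_{ij}^-,$$

so that $\sigma^2=V^+-V^-$. The *offset ratio* of $\Sigma$ is the smallest $h\ge0$ with $V^-(A)\le hV^+(A)$ for all $A$. For $h<1$, this inequality is equivalent to

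$$V^+(A)\le \sigma^2(A)/(1-h).\tag{3}$$

**Proposition 2.1.** *Let $\Sigma$ be a covariance matrix with offset ratio $h$.*

(i) *If $\Sigma$ has no negative entries, then $h=0$.*

(ii) *If $\Sigma$ is positive definite, then $h<1$.*

(iii) *If $\sigma$ is increasing on subsets of $S$, then $\Sigma_{ii}\ge2\sum_j\Sigma_{ij}^-$ for all $i$, and $h\le1/2$.*

A *standard deviation margin with offset ratio at most $h$* is a finite sum of functions $\sigma$, each defined by a matrix with offset ratio at most $h$. Sums allow for separate netting by asset class. They also cover nonnegative per-trade charges, each of which comes from a matrix with a single nonzero entry.

### 2.2. Profiles

For $0<u\le1$, call a random set $U\subseteq S$ a *$u$-thinning* if

$$\Pr(i\in U)=u\quad\text{and}\quad \Pr(i,j\in U)\ge u^2\qquad\text{for all } i,j\in S.$$

Let $g$ be a continuous nonnegative function on $[0,1]$. A margin $F$ has *profile* $g$ if it is subadditive and

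$$E\,F(A\cap U)\le g(u)F(A)\tag{4}$$

for every $A$, every $u$, and every $u$-thinning $U$. Define

$$\gamma(g)=\int_0^1\frac{g(u)}{u}\,du=\int_0^\infty g(e^{-t})\,dt.\tag{5}$$

The next result gives profiles for standard deviation and for two other risk measures. Expected shortfall at tail probability $0<\alpha<1$ is $\mathsf{ES}_\alpha(Y)=\max\{E[YZ]:0\le Z\le1/\alpha,\ EZ=1\}$.

**Proposition 2.2.** (i) *A standard deviation margin with offset ratio at most $h<1$ has profile $g_h(u)=\sqrt{(u-hu^2)/(1-h)}$, and $\gamma(g_h)=\Gamma(h)$.*

(ii) *For integrable $X_i\ge0$, the margin $\mathsf{ES}_\alpha(\sum_{i\in A}X_i)$ has profile $\min(1,u/\alpha)$, with $\gamma=1+\ln(1/\alpha)$.*

(iii) *For $X_i\ge0$ in $L^p$, $1\le p<\infty$, the margin $\|\sum_{i\in A}X_i\|_p$ has profile $u^{1/p}$, with $\gamma=p$.*

Parts (ii) and (iii) allow any dependence among the $X_i$.

## 3. Risk Allocation: Many Channels

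### 3.1. Attributions and Duality

An *attribution* for a margin $F$ is an element of

$$P(F)=\{x\in\mathbb R^N: x(A)\le F(A)\text{ for all }A\subseteq S\}.$$

The dual of (1) is

$$D=\max\Big\{\sum_{i=1}^N\min_k x_i^k:\ x^k\in P(F_k),\ k=1,\dots,m\Big\}.\tag{6}$$

If $F$ is submodular, each attribution is dominated by an element of the base polyhedron $B(F)=\{x\in P(F):x(S)=F(S)\}$. For two submodular channels, $D$ is therefore the dual value of Ghamami and Glasserman (2019).

We say that an allocation *follows* $x^1,\dots,x^m$ if $x_i^k=\min_\ell x_i^\ell$ whenever $i\in A_k$. The next two propositions are our main result.

**Proposition 3.1.** *Let $F_1,\dots,F_m$ be standard deviation margins with offset ratio at most $h<1$. Then*

$$D\le C\le\Gamma(h)D.$$

*For every solution $x^1,\dots,x^m$ of (6), some allocation that follows it costs at most $\Gamma(h)D$. More generally, if $F_1,\dots,F_m$ are any margins with profiles $g_1,\dots,g_m$, the same statements hold with $\max_k\gamma(g_k)$ in place of $\Gamma(h)$, provided this maximum is finite.*

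**Proposition 3.2.** *For every $0\le h<1$ and $\varepsilon>0$, there are instances with $C\ge(\Gamma(h)-\varepsilon)D$ and $D>0$ of each of the following kinds:*

(a) *every $F_k$ is the standard deviation of one positive definite matrix with offset ratio at most $h$;*

(b) *every $F_k$ is a submodular standard deviation margin with offset ratio at most $h$.*

*The margins in* (a) *can be taken increasing and submodular if $h\le1/2$, and the matrices diagonal if $h=0$. The constants $1+\ln(1/\alpha)$ and $p$ are likewise best possible for the margins in Proposition 2.2*(ii) *and* (iii).

Thus the supremum of $C/D$, over all $N$ and $m$, is exactly $2$ for nonnegative correlations. It is exactly $\Gamma(1/2)=1+\pi/2$ for increasing standard deviations. By part (b), assuming submodularity would not improve the constant.

To see where the constant comes from, rewrite (6) as a linear program. Each $P(F_k)$ is closed downward, so $D$ is the maximum of $z(S)$ over $z\in\bigcap_kP(F_k)$. Linear programming duality gives

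$$D=\min\Big\{\sum_{k,\,A\ne\emptyset}\lambda_{k,A}F_k(A):\ \lambda\ge0,\ \sum_{k,\,A\ni i}\lambda_{k,A}=1\text{ for all }i\Big\}.\tag{7}$$

We call a feasible $\lambda$ a *fractional allocation*, and a pair $(k,A)$ with positive weight a *portfolio*. Let each portfolio arrive at an exponential time with rate $\lambda_{k,A}$ and take those of its trades that are still unassigned. The trades unassigned at time $t$ form an $e^{-t}$-thinning. Margin therefore accrues at a rate of at most $g(e^{-t})D$, which leads to (5).

The attributions also give internal charges. If $D>0$, scale $z_i=\min_kx_i^k$ so that the charges add up to the cost of the allocation in Proposition 3.1. Then no group of trades pays more than $\Gamma(h)$ times its stand-alone margin in any channel.

### 3.2. Examples

Without submodularity, (6) cannot be restricted to base polyhedra. Take four trades, $M\ge4$, $a=|A\cap\{1,2\}|$, and $b=|A\cap\{3,4\}|$. The margins

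$$F_1(A)=\sqrt{a^2+M^2b^2},\qquad F_2(A)=\sqrt{M^2a^2+b^2}$$

have $h=0$ and $C=4$. For $x\in B(F_1)$, adding the constraints for $\{1,2,3\}$ and $\{1,2,4\}$ gives

$$x_1+x_2\le2\sqrt{4+M^2}-2\sqrt{1+M^2}\le3/M.$$

By symmetry, the dual over bases is at most $6/M$, which tends to zero.

Ties must be broken with care even for two submodular channels. Take $N=2$, $F_1(A)=\sqrt{|A|}$, and $F_2(A)=|A|$. The bases $x^1=(\sqrt2-1,1)$ and $x^2=(1,1)$ solve (6), with $C=D=\sqrt2$. Sending the first trade to channel 1 and the tied trade to channel 2 costs $2$. For an arbitrary dual solution, one can thus assert only that some allocation following it is good.

### 3.3. Two Channels: Euler Attributions

A simpler rule gives a better constant for two increasing standard deviations $\sigma_1$ and $\sigma_2$. If trades were divisible, the cost would be

$$C_{div}=\min_{y\in[0,1]^N}\sigma_1(y)+\sigma_2(\mathbf 1-y).$$

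Let $\mathcal E_k=\{x:x^\top y\le\sigma_k(y)\text{ for all }y\in\mathbb R^N\}$. This ellipsoid lies in $P(\sigma_k)$. For positive definite $\Sigma_k$, its boundary consists of the Euler attributions $\Sigma_ky/\sigma_k(y)$. By the minimax theorem, $C_{div}$ is the value of (6) with $x^k$ restricted to $\mathcal E_k$. Hence $C_{div}\le D\le C$.

**Proposition 3.3.** *Let $y$ attain $C_{div}$, and let $A_\theta=\{i:y_i>\theta\}$. For some $\theta\in(0,1)$, the cost $\sigma_1(A_\theta)+\sigma_2(S\setminus A_\theta)$ is at most*

(i) *$\sqrt{3/2}\,C_{div}$, if neither matrix has a negative entry;*

(ii) *$\sqrt2\,C_{div}$, if $\sigma_1$ and $\sigma_2$ are increasing on subsets of $S$.*

*In case* (i), *the supremum of $C/C_{div}$ equals $\sqrt{3/2}$.*

### 3.4. Algorithms and Complexity

In this subsection, $h<1$ and $\varepsilon>0$ are fixed. The input consists of rational covariance matrices with offset ratio at most $h$, and we assume that $F_k(\{i\})>0$ for all $i$ and $k$.

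**Proposition 3.4.** *An allocation of cost at most $(\rho+\varepsilon)D$ can be found in deterministic polynomial time, with*

(i) *$\rho=\Gamma(h)$, if every $F_k$ is a submodular standard deviation margin;*

(ii) *$\rho=\Gamma(h)$, if every $F_k$ is the standard deviation of one matrix, given as $\operatorname{diag}(d)+LL^\top$ with $d\ge0$ and $L$ having a fixed number $r$ of columns;*

(iii) *$\rho=\Gamma(h)\sqrt{(2-h)/(1-h)}$, if every $F_k$ is the standard deviation of one matrix.*

**Proposition 3.5.** *In cases* (i) *and* (iii), *with $m$ part of the input, it is NP-hard to approximate $C$ within the factor $\Gamma(h)-\varepsilon$. For $h=0$, this holds even when each channel has one diagonal matrix.*

Unless P = NP, the approximation threshold is therefore exactly $\Gamma(h)$ in case (i). It is exactly $2$ in case (ii) with nonnegative correlations. For general nonnegative correlations, the two propositions place it between $2$ and $2\sqrt2$.

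## 4. Adding Submodular Channels

An increasing submodular margin need not have a profile with $\gamma$ bounded independently of $N$. A fixed charge for using a channel is an example. We can nevertheless accommodate two such channels.

**Proposition 4.1.** *Let $F_1$ and $F_2$ be submodular, with $F_2$ increasing. Let $F_3,\dots,F_m$ be standard deviation margins with offset ratio at most $h<1$. Suppose that a solution of (7) incurs cost $sD$ in channels $3,\dots,m$, where $0\le s\le1$. For every $\beta>1$ and every solution of (6), some allocation following that solution costs at most*

$$\Big(\beta(1-s)+\frac{\beta s}{\sqrt{(\beta-1)(1-h)}}\Big)D.\tag{8}$$

*Consequently,*

$$D\le C\le\min\Big\{\frac2{\sqrt{1-h}},\ \big(1+s^{2/3}\big)\Big(1+\frac{s^{2/3}}{\sqrt{1-h}}\Big)\Big\}\,D.\tag{9}$$

When $m=2$, we have $s=0$, and (9) is the identity $C=D$ of Ghamami and Glasserman (2019) for increasing $F_2$. The bound weakens continuously as further channels take a share of the cost. With nonnegative correlations the factor never exceeds $2$, which is best possible by Proposition 3.2.

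## 5. Systemwide Allocation

Now suppose that there are $K$ dealers and that both parties to a trade must use the same channel. Dealer $j$ is a party to the trades in $S^j$. It pays $F_k^j(A)=F_k^j(A\cap S^j)$ when channel $k$ receives $A$. Let $C_{sys}$ and $D_{sys}$ be the values of (1) and (6) for $F_k=\sum_jF_k^j$.

**Proposition 5.1.** *If every $F_k^j$ is a standard deviation margin with offset ratio at most $h<1$, then $D_{sys}\le C_{sys}\le\Gamma(h)D_{sys}$. If the $F_k^j$ are also submodular, then*

$$D_{sys}=\max\Big\{\sum_{i=1}^N\min_k\sum_{j=1}^Kx_i^{k,j}:\ x^{k,j}\in B(F_k^j)\Big\}.$$

**Proof.** Each $F_k$ is a standard deviation margin with offset ratio at most $h$, so Proposition 3.1 applies. In the submodular case, (6) may be restricted to bases, and $B(\sum_jF_k^j)=\sum_jB(F_k^j)$ (Fujishige 2005). □

This extends lemma 5.1 of Ghamami and Glasserman (2019) to any number of channels, at a loss that does not grow with the number of dealers.

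## 6. Concluding Remarks

Per-trade attributions remain a reliable guide to allocation with many channels and without submodularity, provided that margins fall quickly enough under random thinning. For standard deviation with offset ratio at most $h$, the worst-case loss is exactly $\Gamma(h)$.

Our lower bounds use a growing number of channels, and we have not determined the worst ratio $C/D$ for fixed $m$. We also do not know whether (9) is sharp for $h>0$, or the approximation threshold in case (iii) of Proposition 3.4.

## Appendix A. Proofs for Section 2

**Proof of Proposition 2.1.** Part (i) is immediate. For (ii), $V^-(A)<V^+(A)$ holds for each of the finitely many nonempty sets $A$. For (iii), fix $i$ and let $A=\{j:\Sigma_{ij}<0\}$. Then

$$0\le\sigma^2(A\cup\{i\})-\sigma^2(A)=\Sigma_{ii}-2\sum_j\Sigma_{ij}^-.$$

Summing over $i$ in any set $B$ gives $2V^-(B)\le\sum_{i\in B}\Sigma_{ii}\le V^+(B)$. □

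**Proof of Proposition 2.2.** All three risk measures are subadditive, so it remains to verify (4) and evaluate (5).

(i) Since (4) is preserved by sums, consider a single $\sigma$. We have $u^2\le\Pr(i,j\in U)\le u$ for all $i$ and $j$, including $i=j$. Using (3),

$$E\,\sigma^2(A\cap U)\le uV^+(A)-u^2V^-(A)=u^2\sigma^2(A)+(u-u^2)V^+(A)\le g_h(u)^2\sigma^2(A).$$

Jensen's inequality gives (4). The substitution $u=v^2$ gives

$$\gamma(g_h)=\frac2{\sqrt{1-h}}\int_0^1\sqrt{1-hv^2}\,dv=\Gamma(h).$$

For the other parts, take $U$ independent of the $X_i$. Write $Y=\sum_{i\in A}X_i$ and $Y_U=\sum_{i\in A\cap U}X_i$. Then $0\le Y_U\le Y$, and the average of $Y_U$ over $U$ is $uY$.

(ii) Monotonicity gives $F(A\cap U)\le F(A)$. Also, $EX\le\mathsf{ES}_\alpha(X)\le EX/\alpha$ for $X\ge0$. Hence $E\,F(A\cap U)\le uEY/\alpha\le(u/\alpha)F(A)$.

(iii) We have $Y_U^p\le Y_UY^{p-1}$, so $E[F(A\cap U)^p]\le uF(A)^p$. Now apply Jensen's inequality.

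The values of $\gamma$ in (ii) and (iii) follow by direct integration. □

## Appendix B. Proofs for Section 3

We index portfolios by $c$, writing $k_c$ for the channel, $S_c$ for the set of trades, and $\lambda_c>0$ for the weight.

**Lemma B.1.** *Take finitely many weighted portfolios in channels with subadditive margins, and let $W\subseteq\bigcup_cS_c$. Let $\xi_c$ be independent exponential times with rates $\lambda_c$. Assign each $i\in W$ to the channel of the earliest portfolio containing it. Let*

$$U_t=\{i\in W:\xi_c>t\text{ for all }c\text{ with }i\in S_c\}.$$

*The expected cost of this assignment is at most*

$$\sum_c\lambda_c\int_0^\infty E\,F_{k_c}(S_c\cap U_t)\,dt.$$

**Proof.** Let $R_c$ be the set of trades taken by portfolio $c$. By subadditivity, the cost is at most $\sum_cF_{k_c}(R_c)$. Define $U_t^{c}$ like $U_t$ but ignoring portfolio $c$. This process is independent of $\xi_c$, and $R_c=S_c\cap U^c_{\xi_c}$ almost surely. Therefore

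$$E\,F_{k_c}(R_c)=\int_0^\infty\lambda_ce^{-\lambda_ct}\,E\,F_{k_c}(S_c\cap U_t^c)\,dt.$$

The set $S_c\cap U_t$ equals $S_c\cap U_t^c$ if $\xi_c>t$ and is empty otherwise. Hence $e^{-\lambda_ct}E\,F_{k_c}(S_c\cap U_t^c)=E\,F_{k_c}(S_c\cap U_t)$. □

**Proof of Proposition 3.1.** Every allocation is feasible in (7), so $D\le C$.

Let $\lambda$ solve (7), and apply Lemma B.1 with $W=S$. The portfolios containing $i$ have total weight $1$. Those containing $i$ or $j$ have total weight at most $2$. Thus $\Pr(i\in U_t)=e^{-t}$ and $\Pr(i,j\in U_t)\ge e^{-2t}$, so $U_t$ is an $e^{-t}$-thinning. By (4) and (5), the expected cost is at most

$$\sum_c\lambda_c\,\gamma(g_{k_c})F_{k_c}(S_c)\le\max_k\gamma(g_k)\,D.$$

Some outcome costs no more than this. For standard deviation margins, Proposition 2.2(i) gives the constant $\Gamma(h)$.

Now let $x^1,\dots,x^m$ solve (6), and put $z_i=\min_kx_i^k$. Then $z$ is optimal in the linear program dual to (7). By complementary slackness,

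$$z(S_c)=F_{k_c}(S_c)\ge x^{k_c}(S_c)\ge z(S_c).$$

Hence $x_i^{k_c}=z_i$ for all $i\in S_c$, and every outcome follows the attributions. □

For the lower bounds, consider sets $T_1,\dots,T_m\subseteq S$ of a common size $n$, and put $\kappa=N/n$. For $0<\delta<1$, call the sets *$\delta$-dispersed* if, for every $j$, any $j$ of them leave at least $(e^{-j/\kappa}-\delta)N$ trades uncovered. A sufficient condition is that $\kappa\ge\delta^{-1}\ln(1/\delta)$ and

$$\text{any } j\le\kappa\ln(1/\delta)\text{ of the sets leave at least }\big((1-1/\kappa)^j-\delta/2\big)N\text{ trades uncovered.}\tag{B.1}$$

Indeed, $e^{-j/\kappa}-(1-1/\kappa)^j\le j/(2\kappa^2)\le\delta/2$ for these $j$. For larger $j$, the requirement is vacuous.

**Lemma B.2.** *Let $g$ be one of the profiles in Proposition 2.2, and let $\varepsilon>0$. There is a $\delta>0$, depending only on $g$ and $\varepsilon$, such that for $\delta$-dispersed sets, every allocation with $A_k\subseteq T_k$ for all $k$ satisfies*

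$$\sum_kg(|A_k|/n)\ge(\gamma(g)-\varepsilon)\kappa.$$

**Proof.** The function $g$ is concave and continuous, with $g(0)=0$ and a finite left derivative $a$ at $1$. With $\mu=-g''$, a nonnegative measure on $(0,1)$, we have

$$g(u)=au+\int\min(u,v)\,\mu(dv),\qquad \gamma(g)=a+\int(v-v\ln v)\,\mu(dv).$$

Let $u_k=|A_k|/n$, so that $\sum_ku_k=\kappa$. Fix $v\in(0,1)$, and suppose that exactly $j$ of the $u_k$ exceed $v$. The trades outside the corresponding $j$ sets $T_k$ are allocated to the other channels. Therefore

$$\sum_k\min(u_k,v)\ge jv+\kappa(e^{-j/\kappa}-\delta)\ge\kappa(v-v\ln v-\delta),$$

because $tv+e^{-t}$ is minimized at $t=-\ln v$. The left side is also nonnegative, so

$$\frac1\kappa\sum_kg(u_k)\ge a+\int(v-v\ln v-\delta)^+\mu(dv).$$

By monotone convergence, the right side tends to $\gamma(g)$ as $\delta\downarrow0$. □

**Proof of Proposition 3.2.** Given the sets $T_k$ and an integer $M\ge\gamma(g)\kappa$, we first construct margins with

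$$F_k(A)=g(|A|/n)\ \text{ if }A\subseteq T_k,\qquad F_k(A)\ge M\ \text{ otherwise.}\tag{B.2}$$

For (a), let $\Sigma_k$ be block diagonal. Its block on $S\setminus T_k$ is $M^2I$, and its block on $T_k$ is

$$\frac{I-(h/n)J}{n(1-h)},$$

where $J$ is the all-ones matrix. Then $\Sigma_k$ is positive definite, and (B.2) holds with $g=g_h$. Since $h(n-1)/n\le h(1-h/n)$, the absolute values of the negative entries in each row sum to at most $h$ times the diagonal entry. The offset ratio is therefore at most $h$.

The matrix is diagonal for $h=0$. For $h\le1/2$, its entries satisfy $\Sigma_{ij}\le0$ for $i\ne j$ and $\Sigma_{ii}\ge-2\sum_{j\ne i}\Sigma_{ij}$. These conditions make $\sigma$ increasing and submodular (Ghamami and Glasserman 2019, proposition 2.4).

For (b), take $F_k(A)=g_h(|A\cap T_k|/n)+M|A\setminus T_k|$. This is the standard deviation of the block on $T_k$ plus per-trade charges. It is submodular because $g_h$ is concave.

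For expected shortfall and the $L^p$ norm, let the variables $X_i$, $i\in T_k$, used by channel $k$ be the indicators of $n$ disjoint events of probability $1/n$. Let $X_i=M$ for $i\notin T_k$. Again (B.2) holds.

In all cases, Lemma B.2 and the choice of $M$ give

$$C\ge(\gamma(g)-\varepsilon)\kappa\quad\text{if the sets are $\delta$-dispersed.}\tag{B.3}$$

It remains to choose the sets. Fix an integer $\kappa\ge\max\{2,\delta^{-1}\ln(1/\delta)\}$, and let $m=\kappa\nu$. Let the trades be the $\nu$-element subsets of $\{1,\dots,m\}$, and let $T_k$ consist of those containing $k$. Then $N/n=m/\nu=\kappa$. Any $j$ of the sets leave uncovered the fraction

$$\prod_{\ell=0}^{j-1}\Big(1-\frac{\nu}{m-\ell}\Big),$$

which tends to $(1-1/\kappa)^j$ as $\nu\to\infty$. So (B.1) holds for large $\nu$.

Each trade lies in exactly $\nu$ sets, so the weights $\lambda_{k,T_k}=1/\nu$ are feasible in (7). As $g(1)=1$, this gives $D\le m/\nu=\kappa$. Finally, $D>0$ because every nonempty set has positive margin. □

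**Proof of Proposition 3.3.** For any covariance matrix and any $y\in[0,1]^N$,

$$\int_0^12\theta\,\sigma^2(A_\theta)\,d\theta=\sum_{i,j}\Sigma_{ij}\min(y_i,y_j)^2.\tag{B.4}$$

We claim that (B.4) is at most $\eta\,\sigma^2(y)$, with $\eta=1$ in case (i) and $\eta=4/3$ in case (ii). Case (i) follows from $\min(y_i,y_j)^2\le y_iy_j$.

In case (ii), Proposition 2.1(iii) lets us write $\Sigma$ as an entrywise nonnegative matrix plus, for each $i<j$, the matrix $\Sigma_{ij}^-\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ on coordinates $i$ and $j$. The claim is linear in $\Sigma$. For each $2\times2$ term, it reads

$$2\max(y_i,y_j)^2\le\tfrac43\cdot2(y_i^2-y_iy_j+y_j^2),$$

which holds because $a^2-ab+b^2\ge\frac34a^2$.

Now draw $\theta$ with density $6\theta(1-\theta)$. By the Cauchy–Schwarz inequality,

$$E\,\sigma_1(A_\theta)\le\Big(\int_0^118\,\theta(1-\theta)^2d\theta\Big)^{1/2}\Big(\int_0^12\theta\,\sigma_1^2(A_\theta)\,d\theta\Big)^{1/2}\le\sqrt{3\eta/2}\;\sigma_1(y).$$

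Almost surely $S\setminus A_\theta=\{i:1-y_i>1-\theta\}$, and $1-\theta$ has the same density as $\theta$. Hence $E\,\sigma_2(S\setminus A_\theta)\le\sqrt{3\eta/2}\,\sigma_2(\mathbf 1-y)$. Adding the two bounds proves (i) and (ii).

For sharpness, take diagonal matrices with $(\Sigma_1)_{ii}=2(N-i)+1$ and $(\Sigma_2)_{ii}=2i-1$. In either channel, $\sigma_k^2(A)\ge1+3+\dots+(2|A|-1)=|A|^2$, so $C\ge N$. With $y_i=i/N$, both $\sigma_1^2(y)$ and $\sigma_2^2(\mathbf 1-y)$ equal $(1+o(1))N^2/6$. Thus $C/C_{div}\ge\sqrt{3/2}-o(1)$. □

The algorithms use a deterministic version of Lemma B.1, obtained in the spirit of the method of conditional expectations.

**Lemma B.3.** *Consider standard deviation margins with offset ratio at most $h<1$. From an explicitly listed rational fractional allocation of cost $\Lambda$, one can find in polynomial time an allocation of cost at most $e^\varepsilon\Gamma(h)\Lambda$.*

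**Proof.** For a single $\sigma$ and $B\subseteq S$, put

$$v_B(t)=e^{-t}V^+(B)-e^{-2t}V^-(B),\qquad\psi(B)=\int_0^\infty\sqrt{v_B(t)}\,dt.$$

If $V^+(B)=0$, then $\psi(B)=0$. Otherwise $v_B>0$, and $\psi(B)=\Gamma(V^-(B)/V^+(B))\,\sigma(B)$. In both cases $\psi(B)\le\Gamma(h)\sigma(B)$, by the proof of Proposition 2.2(i). We claim that

$$\sum_c\lambda_c\,[\psi(B)-\psi(B\setminus S_c)]\ge\sigma(B).\tag{B.5}$$

Both sides vanish if $V^+(B)=0$, so assume otherwise. Removing $S_c$ deletes the $(i,j)$ term of $v_B$ exactly when $S_c$ contains $i$ or $j$. Such portfolios have total weight between $1$ and $2$. Hence

$$\sum_c\lambda_c\,(v_B-v_{B\setminus S_c})\ge e^{-t}V^+(B)-2e^{-2t}V^-(B)=-v_B'.$$

Since $\sqrt a-\sqrt b\ge(a-b)/(2\sqrt a)$, the left side of (B.5) is at least

$$\int_0^\infty\frac{-v_B'(t)}{2\sqrt{v_B(t)}}\,dt=\sqrt{v_B(0)}=\sigma(B).$$

Let $\Psi_k$ be the sum of the functions $\psi$ for the terms of $F_k$, and set $\Phi(U)=\sum_c\lambda_c\Psi_{k_c}(S_c\cap U)$. Then $\Phi(S)\le\Gamma(h)\Lambda$. Apply (B.5) to each term of $\Phi(U)$ to get

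$$\sum_c\lambda_c\,\big[\Phi(U)-\Phi(U\setminus S_c)-F_{k_c}(S_c\cap U)\big]\ge0.$$

Portfolios disjoint from $U$ contribute zero. For nonempty $U$, some portfolio meeting $U$ therefore satisfies

$$F_{k_c}(S_c\cap U)+\Phi(U\setminus S_c)\le\Phi(U).$$

Start with $U=S$. Among the portfolios meeting $U$, choose one that minimizes the left side to within a factor $1+\varepsilon/N$. The closed form for $\psi$ makes this possible in polynomial time. Assign $S_c\cap U$ to channel $k_c$, remove it from $U$, and repeat.

There are at most $N$ steps. In each, the sum of $\Phi(U)$ and the margins of the pieces assigned so far grows by a factor of at most $1+\varepsilon/N$. By subadditivity, merging the pieces within each channel does not increase the cost. □

We also use the extension $\hat F(w)=\int_0^\infty F(\{i:w_i>\theta\})\,d\theta$ for $w\ge0$. If $F$ is submodular, $\hat F$ is convex and positively homogeneous (Lovász 1983). For submodular $F_k$ and any fractional allocation, this gives

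$$\hat F_k(w^k)\le\sum_A\lambda_{k,A}F_k(A),\qquad\text{where } w^k=\sum_A\lambda_{k,A}1_A.\tag{B.6}$$

**Proof of Proposition 3.4.** By Lemma B.3, it suffices to list a fractional allocation of cost at most $(1+O(\varepsilon))(\rho/\Gamma(h))D$ and then rescale $\varepsilon$.

In each case, we minimize a convex function over a rational polytope. The function is continuous, is at most exponential in the input size, and can be evaluated to any precision. The ellipsoid method then finds a rational feasible point with exponentially small additive error in polynomial time (Grötschel et al. 1988). This gives relative error $\varepsilon$, because $D\ge\min_{k,A\ne\emptyset}F_k(A)$, and by (3) this minimum is at least inverse exponential in the input size.

*Case* (i). Minimize $\sum_k\hat F_k(w^k)$ subject to $w^k\ge0$ and $\sum_kw^k=\mathbf 1$. By (B.6), the minimum is at most $D$. Weight each nonempty level set of $w^k$ by the length of its interval of thresholds. This gives a fractional allocation with the same cost and at most $mN$ portfolios.

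*Cases* (ii) *and* (iii). For each channel, define a convex quadratic on $[0,1]^N$ by

$$q(\pi)=\|L^\top\pi\|^2+\sum_id_i\pi_i\ \text{ in case (ii)},\qquad q(\pi)=\pi^\top\Sigma\pi+\sum_i\Sigma_{ii}\pi_i\ \text{ in case (iii)}.$$

Linearizing the diagonal is a standard device; see Atamtürk and Gómez (2020). In case (ii), $q(1_A)=\sigma^2(A)$. In case (iii), (3) gives $q(1_A)\le\sigma^2(A)(2-h)/(1-h)$. So $\sqrt{q(1_A)}\le(\rho/\Gamma(h))\sigma(A)$ in both cases.

A *block* consists of a channel, a scale $\tau$, and a face $Q$ of $[0,1]^N$. The scales are polynomially many powers of $1+\varepsilon$, chosen so that every nonempty $A$ has a scale with

$$\sqrt{q(1_A)}\le\tau\le(1+\varepsilon)\sqrt{q(1_A)}.\tag{B.7}$$

In case (iii), $Q$ is the whole cube. In case (ii), call trade $i$ *large* if row $\ell_i$ of $L$ has $\|\ell_i\|^2>\varepsilon\tau^2/r$. We use all faces that set at most $r/(\varepsilon(1-h))$ large coordinates to $1$, set the other large coordinates to $0$, and leave the rest free. If (B.7) holds, then

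$$\sum_{i\in A}\|\ell_i\|^2\le V^+(A)\le\tau^2/(1-h),$$

so $1_A$ lies in one of these faces. The number of blocks is polynomial.

Give each block variables $\mu\in[0,N]$ and $y\in\mu Q$, with cost

$$\frac\mu2\Big(\frac{q(y/\mu)}\tau+\tau\Big),\tag{B.8}$$

taken as zero at $\mu=0$. This cost is convex and positively homogeneous in $(y,\mu)$. Minimize its sum over the blocks, subject to the vectors $y$ summing to $\mathbf 1$.

To bound the minimum, take a solution of (7) and add each $\lambda_c(1_{S_c},1)$ to a block of channel $k_c$ that contains $1_{S_c}$ and satisfies (B.7). The result is feasible because $\sum_c\lambda_c\le N$. By convexity and homogeneity, portfolio $c$ contributes at most $\lambda_c\tau$ to the cost. The minimum is thus at most $(1+\varepsilon)(\rho/\Gamma(h))D$.

Conversely, take a feasible point and a block with $\mu>0$, and put $\pi=y/\mu$. We construct a random set $R$, with polynomially many outcomes, such that

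$$E\,1_R=\pi,\qquad E\,\sigma^2(R)\le q(\pi)+\varepsilon\tau^2.\tag{B.9}$$

In case (iii), use pairwise independent indicators with means $\pi_i$. Such a distribution with $O(N^2)$ outcomes can be constructed in polynomial time (Koller and Megiddo 1994). It gives

$$E\,\sigma^2(R)=\pi^\top\Sigma\pi+\sum_i\Sigma_{ii}\pi_i(1-\pi_i)\le q(\pi).$$

In case (ii), write $\pi$ as a convex combination of at most $N+1$ vertices of $\{\pi'\in Q:L^\top\pi'=L^\top\pi\}$, which takes polynomial time. Each vertex has at most $r$ fractional coordinates, and none of them is large. Draw a vertex according to the convex weights, and round its fractional coordinates independently, preserving their means. There are at most $(N+1)2^r$ outcomes, and $E\|L^\top1_R\|^2\le\|L^\top\pi\|^2+\varepsilon\tau^2$. This gives (B.9).

Finally, give each nonempty outcome $A$ the weight $\mu\Pr(R=A)$ in the block's channel. Over all blocks, these weights form a fractional allocation. Since $\sigma\le(\sigma^2/\tau+\tau)/2$, (B.9) shows that $\mu E\,\sigma(R)$ is at most $1+\varepsilon$ times (B.8). □

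**Proof of Proposition 3.5.** We use the following result of Feige et al. (2004), which builds on Feige (1998); see also Cardinal et al. (2008). For any constants $a,\eta>0$, given subsets $T_1,\dots,T_m$ of an $N$-element set, all of size $N/\kappa$, it is NP-hard to distinguish between two cases:

1. Some $\kappa$ of the sets partition the ground set.
2. For every $j\le a\kappa$, any $j$ of the sets cover at most a fraction $1-(1-1/\kappa)^j+\eta$ of the ground set.

Instances with bounded $\kappa$ can be decided by enumeration, so $\kappa$ may be assumed to exceed any constant.

By continuity of $\Gamma$, we may lower $h$ slightly and assume that it is rational. Take $\delta$ from Lemma B.2 for $g_h$ and $\varepsilon/2$. Set $a=\ln(1/\delta)$ and $\eta=\delta/2$, and assume $\kappa\ge a/\delta$. Construct margins of kind (a) or (b) as in the proof of Proposition 3.2; they have polynomial size.

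In the first case, $C\le\kappa$. In the second case, (B.1) holds, and (B.3) gives $C\ge(\Gamma(h)-\varepsilon/2)\kappa$. An approximation within $\Gamma(h)-\varepsilon$ would distinguish the two. □

## Appendix C. Proof for Section 4

**Proof of Proposition 4.1.** Let $\lambda$ be the given solution of (7), and define $w^1$ and $w^2$ as in (B.6). Then $r_i=1-w_i^1-w_i^2$ is the total weight of the portfolios in channels $3,\dots,m$ that contain $i$.

Draw $\theta$ uniformly from $(0,1/\beta)$, and set

$$A_1=\{i:w_i^1>\theta\},\qquad A_2=\{i:w_i^2>1/\beta-\theta\}\setminus A_1.$$

Because the margins are nonnegative and $F_2$ is increasing, (B.6) gives

$$E[F_1(A_1)+F_2(A_2)]\le\beta\big(\hat F_1(w^1)+\hat F_2(w^2)\big)\le\beta(1-s)D.$$

Let $W=S\setminus(A_1\cup A_2)$ and $b=1-1/\beta$. Trade $i$ lies in $W$ exactly when $w_i^1\le\theta\le1/\beta-w_i^2$. Hence $\Pr(i\in W)=\beta(r_i-b)^+$, and every trade in $W$ has $r_i\ge b>0$.

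Conditionally on $\theta$, assign $W$ by Lemma B.1, using the portfolios in channels $3,\dots,m$. Averaging over $\theta$,

$$\Pr(i\in U_t)=\beta(r_i-b)^+e^{-r_it},\qquad\text{so}\qquad\int_0^\infty e^{bt}\Pr(i\in U_t)\,dt\le\beta.$$

Let $\sigma$ be a term of one of $F_3,\dots,F_m$. Dropping negative covariances and using $\Pr(i,j\in U_t)\le\Pr(i\in U_t)$ gives, for every $A$,

$$\int_0^\infty e^{bt}E\,\sigma^2(A\cap U_t)\,dt\le\beta V^+(A)\le\frac{\beta\,\sigma^2(A)}{1-h}.$$

By the Jensen and Cauchy–Schwarz inequalities,

$$\int_0^\infty E\,\sigma(A\cap U_t)\,dt\le\Big(\int_0^\infty e^{-bt}dt\Big)^{1/2}\Big(\frac{\beta\,\sigma^2(A)}{1-h}\Big)^{1/2}=\frac{\beta\,\sigma(A)}{\sqrt{(\beta-1)(1-h)}}.$$

Lemma B.1 now bounds the expected cost in channels $3,\dots,m$ by $\beta sD/\sqrt{(\beta-1)(1-h)}$. Some outcome therefore satisfies (8).

Every trade goes to a channel in which it belongs to a portfolio of $\lambda$. By the complementary slackness argument in the proof of Proposition 3.1, the allocation follows every solution of (6).

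Taking $\beta=2$ gives the first bound in (9). For the second, take $\beta=1+s^{2/3}$ if $s>0$, and let $\beta\downarrow1$ if $s=0$. □

## References

Atamtürk A, Gómez A (2020) Submodularity in conic quadratic mixed 0–1 optimization. *Oper. Res.* 68(2):609–630.

Buchbinder N, Naor J, Schwartz R (2013) Simplex partitioning via exponential clocks and the multiway cut problem. *Proc. 45th ACM Sympos. Theory Comput.*, 535–544.

Cardinal J, Dumeunier C (2008) Set covering problems with general objective functions. Preprint, arXiv:0802.2184.

Cardinal J, Fiorini S, Joret G (2008) Tight results on minimum entropy set cover. *Algorithmica* 51(1):49–60.

Chekuri C, Ene A (2011) Submodular cost allocation problem and applications. *Proc. ICALP 2011*; arXiv:1105.2040.

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications* (Gordon and Breach, New York), 69–87.

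Ene A, Vondrák J (2014) Hardness of submodular cost allocation: Lattice matching and a simplex coloring conjecture. *Proc. APPROX/RANDOM 2014*.

Feige U (1998) A threshold of ln n for approximating set cover. *J. ACM* 45(4):634–652.

Feige U, Lovász L, Tetali P (2004) Approximating min sum set cover. *Algorithmica* 40(4):219–234.

Fujishige S (2005) *Submodular Functions and Optimization*, 2nd ed. (Elsevier, Amsterdam).

Ghamami S, Glasserman P (2019) Submodular risk allocation. *Management Sci.* 65(10):4656–4675.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin).

Kleinberg J, Tardos É (2002) Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM* 49(5):616–639.

Koller D, Megiddo N (1994) Constructing small sample spaces satisfying given constraints. *SIAM J. Discrete Math.* 7(2):260–274.

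Lovász L (1983) Submodular functions and convexity. *Mathematical Programming: The State of the Art* (Springer, Berlin), 235–257.

Mizutani R (2025) An approximation algorithm for monotone submodular cost allocation. Preprint, arXiv:2511.00470.

Svitkina Z, Tardos É (2010) Facility location with hierarchical facility costs. *ACM Trans. Algorithms* 6(2), article 37.
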